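\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf\large\MakeUppercase{On the Limits of Action Matching and Flow Matching with Optimal Vector Fields under Time Weighting and Discretization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} Action Matching (AM) and Flow Matching (FM) learn a vector field by minimizing a loss averaged over time. On optimal vector fields, both losses are known to reduce to the dual Optimal Transport (OT) loss, so they return the OT map from $p_0$ to $p_1$ whatever interpolation is supplied. Both identities use the uniform time average. This note determines what survives for other averages. For AM with a time weight $\omega$, we show, under mild integrability, that the interpolation can make a potential with a wrong target $q$ optimal to any accuracy if and only if $\|\omega_0q-\omega_1p_1\|_1\le\int_0^1|\dot\omega_t|\,dt$. For positive increasing weights, the resulting worst-case error is attained, as the dimension grows, by the usual FM interpolation between two standard Gaussians. For FM on $N$ fixed times, we prove that every choice of nodes and weights has worst-case error at least of order $N^{-1/2}$, and that the midpoint rule achieves this order in all dimensions.

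\section{Background on related works}

This section fixes the notation and describes the two identities whose limits we study.

\paragraph{Optimal Transport (OT) \cite{villani}.} Let $p_0,p_1\in\mathcal P_{2,ac}(\R^D)$. A \textit{potential} is a closed proper convex function $\Psi$ on $\R^D$. We write $\overline\Psi$ for its conjugate and $\Gamma_\Psi\subset\R^{2D}$ for the graph of its subdifferential. A potential is \textit{admissible} if
$$\cL_{OT}(\Psi):=\int\Psi\,dp_0+\int\overline\Psi\,dp_1$$
is finite. This loss is minimized by the Brenier potential $\Psi^*$, and $\nabla\Psi^*$ is the OT map for the quadratic cost \cite[Theorems 2.9 and 2.12]{villani}. These facts do not require $p_1$ to have a density. We compare $\Psi$ with an admissible potential $\Phi$ through
$$\err(\Psi,\Phi):=\int\dist^2\big((x,\nabla\Phi(x)),\Gamma_\Psi\big)\,dp_0(x).$$
This quantity is at most $\|\nabla\Psi-\nabla\Phi\|^2_{L^2(p_0)}$.

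\paragraph{Optimal Flow Matching (OFM) \cite{ofm}.} We identify $z=(z_0,z_1)\in\R^{2D}$ with the line $z_t=(1-t)z_0+tz_1$. For $t\in(0,1)$, each $x\in\R^D$ equals $z_t$ for exactly one $z\in\Gamma_\Psi$. The \textit{optimal vector field} of $\Psi$ is $u^\Psi_t(x):=z_1-z_0$. For a plan $\pi$ between $p_0$ and $p_1$ and a probability measure $w$ on times, the FM loss \cite{liu} of this field is
$$\cL^{\pi,w}_{FM}(\Psi):=\iint\|e^\Psi_t(z)\|^2\,d\pi(z)\,dw(t),\qquad e_t^\Psi(z):=u_t^\Psi(z_t)-(z_1-z_0).$$
For uniform $w$, it equals $2\cL_{OT}(\Psi)$ plus a constant \cite{ofm}.

\paragraph{Action Matching (AM) \cite{am,source}.} AM fits a gradient field $\nabla s_t$ to a sequence of distributions $\{p_t\}$. With a time weight $\omega$, its loss is
$$\omega_0\!\int\! s_0\,dp_0-\omega_1\!\int\! s_1\,dp_1+\int_0^1\!\!\int\Big[\omega_t\Big(\tfrac12\|\nabla s_t\|^2+\partial_ts_t\Big)+\dot\omega_ts_t\Big]dp_t\,dt.$$
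Kornilov and Korotin \cite{source} show that $u^\Psi_t=\nabla s^\Psi_t$ and $\partial_ts^\Psi_t+\frac12\|\nabla s^\Psi_t\|^2=0$ for $t\in(0,1)$. In Hopf--Lax form, their function is
\begin{equation}\label{eq:hl}
s_0^\Psi=\Psi-\tfrac12\|\cdot\|^2,\qquad s^\Psi_t(x)=\inf_y\Big[s^\Psi_0(y)+\frac{\|x-y\|^2}{2t}\Big],
\end{equation}
so that $s_1^\Psi=\frac12\|\cdot\|^2-\overline\Psi$. Their envelope argument also covers nonsmooth $\Psi$, because for $t\in(0,1)$ the minimizer in \eqref{eq:hl} is unique and continuous in $(t,x)$. On optimal fields the AM loss is therefore
\begin{equation}\label{eq:am}
\cL^\omega_{AM}(\Psi):=\omega_0\!\int\! s^\Psi_0\,dp_0-\omega_1\!\int\! s^\Psi_1\,dp_1+\int_0^1\dot\omega_t\!\int\! s^\Psi_t\,dp_t\,dt .
\end{equation}
For $\omega\equiv1$ this is $\cL_{OT}(\Psi)$ plus a constant, which is the theorem of \cite{source}.

\paragraph{Non-uniform time averages.} A positive weight does not change the minimizer over \textit{all} fields, so weights are used freely in practice. In \cite{am} they damp singularities at the endpoints, and the logit-normal weight of \cite{esser} vanishes at both endpoints. On a restricted class of fields the weight matters. General time distributions appear for an affine class in \cite{kunkel}, and cutting off one end of the time interval is related to the extrapolation problem of \cite{gnt}. We know of no earlier upper or lower bounds on the bias of optimal vector fields under a general weight or on a finite time grid.

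\section{Action Matching with a time weight}

In this section, we describe the outputs that weighted AM can produce as the sequence varies. We begin with elementary facts. Items (i)--(iii) are standard properties of resolvents \cite{bc}, written in our notation.

\begin{lemma}\label{lem}
Let $\Psi$ be a potential, $z\in\R^{2D}$ and $t\in(0,1)$.
\begin{enumerate}
\item[(i)] The field $u_t^\Psi$ is Lipschitz with constant $1/\min(t,1-t)$.
\item[(ii)] $\dist(z,\Gamma_\Psi)\le\|e_t^\Psi(z)\|$.
\item[(iii)] As functions of $t$, $t\|e_t^\Psi(z)\|$ is nondecreasing and $(1-t)\|e_t^\Psi(z)\|$ is nonincreasing.
\item[(iv)] $\frac{d}{dt}s^\Psi_t(z_t)=\frac12\|z_1-z_0\|^2-\frac12\|e^\Psi_t(z)\|^2$. Moreover, $s_t^\Psi(z_t)$ is continuous at each endpoint of $[0,1]$ where it is finite.
\item[(v)] If $\Psi_n,\Phi$ are admissible and $\err(\Psi_n,\Phi)\to0$, then $\nabla\Psi_n\to\nabla\Phi$ in $p_0$-probability.
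\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $(a,b)$ is the difference of two points of $\Gamma_\Psi$, then $\langle a,b\rangle\ge0$. Hence $\|(1-t)a+tb\|\ge\min(t,1-t)\|b-a\|$.

(ii) With $e=e_t^\Psi(z)$, the point $(z_0-te,\,z_1+(1-t)e)$ lies in $\Gamma_\Psi$.

(iii) Take these points for two times $t<t'$. Monotonicity and the Cauchy--Schwarz inequality give
$$\big(t'\|e'\|-t\|e\|\big)\big((1-t)\|e\|-(1-t')\|e'\|\big)\ge0.$$
If one factor were negative, the other would be positive. So both are nonnegative.

(iv) The derivative follows from the equation for $s^\Psi$. By \eqref{eq:hl}, the function $s^\Psi_t(z_t)-\frac t2\|z_1-z_0\|^2$ is nonincreasing on $[0,1]$. It is upper semicontinuous at $1$, being an infimum of continuous functions. If it is finite at $0$, the minimizer in \eqref{eq:hl} tends to $z_0$ as $t\to0$, and closedness of $\Psi$ gives lower semicontinuity at $0$.

(v) Any subsequence has a further one along which the distances in $\err$ tend to zero on a set $E$ of full $p_0$-measure. Let $x$ be a Lebesgue density point of $E$ where all the potentials are differentiable. Choose $2D$ points $x^i\in E$ within $o(h)$ of the shifts of $x$ by $\pm h$ along the axes. Monotonicity of $\Gamma_{\Psi_n}$ gives
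$$\limsup_n\|\nabla\Psi_n(x)-\nabla\Phi(x)\|\le C_D\max_i\|\nabla\Phi(x^i)-\nabla\Phi(x)\|,$$
and the right side tends to zero with $h$.
\end{proof}

In this section $\omega\in C^1[0,1]$ is positive on $(0,1)$, and $V:=\int_0^1|\dot\omega_t|\,dt$. A \textit{sequence} is a $W_2$-Lipschitz curve from $p_0$ to $p_1$. The loss \eqref{eq:am} is finite for admissible $\Psi$, because
$$\int s_1^\Psi dp_1-\frac{W_2^2(p_t,p_1)}{2(1-t)}\le\int s_t^\Psi dp_t\le\int s_0^\Psi dp_0+\frac{W_2^2(p_0,p_t)}{2t}.$$
If $p_t$ is the law of $z_t$ under a plan, then Lemma~\ref{lem}(iv) and integration by parts show that the FM loss with weight $\omega$ equals $2\cL^\omega_{AM}$ plus a constant. So weighted OFM is a special case of \eqref{eq:am}.

Call an admissible $\Phi$ \textit{reachable} if, for every $\varepsilon>0$, there is a sequence for which $\Phi$ minimizes \eqref{eq:am} over admissible potentials up to $\varepsilon$. In particular, every exact minimizer for any sequence is reachable. We write $\|\cdot\|_1$ for the total mass norm of a signed measure, and $\TV(p,q)=\frac12\|p-q\|_1$.

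\begin{theorem}\label{thm:am}
Let $\Phi$ be admissible and $q=\nabla\Phi\#p_0$.
\begin{enumerate}
\item[(a)] If $\Phi$ is reachable, then
\begin{equation}\label{eq:ball}
\|\omega_0q-\omega_1p_1\|_1\le V.
\end{equation}
\item[(b)] Conversely, assume \eqref{eq:ball}, $\nabla\Phi\in L^2(p_0)$ and $\nabla\overline\Phi\in L^2(p_1)$. Then $\Phi$ is reachable. More precisely, there is $c\ge0$ such that, for every $\varepsilon>0$, some sequence satisfies
$$\cL^\omega_{AM}(\Psi)\ge\cL^\omega_{AM}(\Phi)+c\,\err(\Psi,\Phi)-\varepsilon\quad\text{for all admissible }\Psi.$$
Unless $\omega$ is nondecreasing with $\omega_0=0$, one can take $c>0$, so that all near-minimizers are close to $\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use the perturbation from Gangbo's proof of Brenier's theorem \cite{gangbo}. For a continuous $h$ with $|h|\le1$ and $\tau>0$, let $\Phi_\tau$ be the conjugate of $\overline\Phi+\tau h$. Then $\Phi-\tau\le\Phi_\tau\le\Phi+\tau$ and $\overline{\Phi_\tau}\le\overline\Phi+\tau h$. So $\Phi_\tau$ is admissible, and \eqref{eq:hl} gives $|s_t^{\Phi_\tau}-s_t^\Phi|\le\tau$ for $t\in(0,1)$. For every sequence,
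$$\cL^\omega_{AM}(\Phi_\tau)-\cL^\omega_{AM}(\Phi)\le\omega_0\int(\Phi_\tau-\Phi)\,dp_0+\tau\omega_1\int h\,dp_1+\tau V.$$
The right side does not depend on the sequence, so it is nonnegative when $\Phi$ is reachable.

Let $\Phi$ be differentiable at $x$. The closed convex function $G(y)=\Phi(x)+\overline\Phi(y)-\langle x,y\rangle\ge0$ vanishes only at $\nabla\Phi(x)$, so the sets $\{G\le2\tau\}$ shrink to that point. Hence
$$\Phi_\tau(x)-\Phi(x)=\sup_y[-G(y)-\tau h(y)]=-\tau h(\nabla\Phi(x))+o(\tau).$$
Dominated convergence gives $\int h\,d(\omega_0q-\omega_1p_1)\le V$, which proves \eqref{eq:ball}.

(b) We place mass $\omega_t$ on the lines of $\Gamma_\Phi$. When $\omega$ falls we remove lines that start from $p_0$, and when it rises we add lines that end in $p_1$. The distribution $p_t$ will be the position of the lines that are being added or removed.

\textit{Step 1: the exchange of mass.} The measures $\mu_0=(\mathrm{id},\nabla\Phi)\#p_0$ and $\mu_1=(\nabla\overline\Phi,\mathrm{id})\#p_1$ live on $\Gamma_\Phi$ and have finite second moments. The projection $z\mapsto z_1$ of $\Gamma_\Phi$ is injective over the differentiability set of $\overline\Phi$, which carries $p_1$. Therefore $\|\omega_0\mu_0-\omega_1\mu_1\|_1=\|\omega_0q-\omega_1p_1\|_1\le V$.

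Fix $\eta\in(0,1/3)$ and let $J=[\eta,1-\eta]$. Put
$$M_0=\omega_\eta\mu_0,\qquad M_1=\omega_{1-\eta}\mu_1,\qquad R_t=\int_\eta^t(-\dot\omega)_+,$$
$$\theta=\min\big\{\|M_0\wedge M_1\|_1,\ (\omega_\eta-R_{1-\eta})_+\big\}.$$
Let $\gamma$ be the multiple of $M_0\wedge M_1$ with mass $\theta$. Write $M_0=\gamma+(\omega_\eta-\theta)\alpha$ and $M_1=\gamma+(\omega_{1-\eta}-\theta)\beta$ with probability measures $\alpha,\beta$. If a coefficient is zero, take $\alpha=\mu_0$ or $\beta=\mu_1$, respectively. For $t\in J$ set
$$a_t=(\omega_\eta-\theta-R_t)_+,\qquad b_t=\omega_t-\theta-a_t .$$
We have $b_t\ge0$ because $\omega_t\ge(\omega_\eta-R_t)_+\ge\theta$. The mass of $\alpha$ left at the end is
$$\kappa:=a_{1-\eta}=\frac12\Big(\|M_0-M_1\|_1-\int_J|\dot\omega|\Big)_+ ,$$
and \eqref{eq:ball} gives $\kappa\to0$ as $\eta\to0$. Let $\chi_t$ rise linearly from $0$ to $1$ on $[1/3,2/3]$ and be constant on either side. On $J$ define
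$$m_t=\gamma+(a_t-\kappa\chi_t)\alpha+(b_t+\kappa\chi_t)\beta,\qquad
\nu_t=\begin{cases}\alpha,&\dot\omega_t<0\text{ and }a_t>0,\\ \beta,&\text{otherwise.}\end{cases}$$
Put $(m_t,\nu_t)=(\omega_t\mu_0,\mu_0)$ before $J$ and $(m_t,\nu_t)=(\omega_t\mu_1,\mu_1)$ after $J$. Then $m_t$ is a continuous family of nonnegative measures on $\Gamma_\Phi$ with mass $\omega_t$, and for a.e.\ $t$
$$\dot m_t=\dot\omega_t\nu_t+\kappa\dot\chi_t(\beta-\alpha).$$
Moreover,
\begin{equation}\label{eq:dom}
m_t,\ \kappa\alpha,\ \kappa\beta\ \le\ (\max\omega)(\mu_0+\mu_1).
\end{equation}
This is clear if $\theta=0$, since then $\alpha=\mu_0$ and $\beta=\mu_1$. If $\theta>0$, then $a_t$ is nonincreasing and $b_t=\int_\eta^t(\dot\omega)_+$ is nondecreasing. So on $J$ all three measures are at most $M_0+M_1$.

\textit{Step 2: the sequence.} Approximate the set $\{t\in J:\dot\omega_t<0,\,a_t>0\}$ by finitely many intervals, and bridge all jumps by fast $W_2$-geodesics inside $J$. This gives a Lipschitz curve $\tilde\nu_t$ in $\mathcal P_2(\R^{2D})$ that equals $\nu_t$ outside a set $S\subset J$ of arbitrarily small length. Its second moments are bounded independently of $S$. Let $p_t$ be the law of $z_t$ under $\tilde\nu_t$.

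\textit{Step 3: comparison with any admissible $\Psi$.} Put $f_t=s_t^\Psi-s_t^\Phi$ and $Q_t=\int\|e_t^\Psi\|^2dm_t$. For $z\in\Gamma_\Phi$, Lemma~\ref{lem}(iv) gives
\begin{equation}\label{eq:decay}
\nabla f_t(z_t)=e_t^\Psi(z),\qquad \frac d{dt}f_t(z_t)=-\frac12\|e_t^\Psi(z)\|^2.
\end{equation}
Integrating by parts against $m_t$ in \eqref{eq:am}, we obtain
\begin{equation}\label{eq:key}
\cL^\omega_{AM}(\Psi)-\cL^\omega_{AM}(\Phi)=\frac12\int_0^1Q_t\,dt+\int_J\int f_t(z_t)\,d\xi_t(z)\,dt .
\end{equation}
Here $\xi_t=\dot\omega_t(\tilde\nu_t-\nu_t)+\kappa\dot\chi_t(\alpha-\beta)$, and each of its two terms has total mass zero.

Let $t\in[\tau,1-\tau]$. The field $\nabla f_t$ is $(2/\tau)$-Lipschitz. The mass of $m_t$ is bounded below, and by \eqref{eq:dom} its second moment is bounded above. This bounds $\|\nabla f_t(0)\|$ by a multiple of $1+\sqrt{Q_t}$, and so
$$|f_t(x)-f_t(0)|\le C_\tau\big(1+\sqrt{Q_t}\big)(1+\|x\|^2),$$
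where $C_\tau$ depends only on $\tau,\omega,\mu_0,\mu_1$. Use $\tau=\eta$ for the first term of $\xi_t$ and $\tau=1/3$ for the second. By \eqref{eq:dom} and $\kappa\to0$, we have $\kappa\int(1+\|z\|^2)\,d(\alpha+\beta)\to0$ as $\eta\to0$.

Hence the inner integral in \eqref{eq:key} is at most $\lambda_t(1+\sqrt{Q_t})$ in absolute value, with $\lambda$ independent of $\Psi$. We can make $\|\lambda\|_{L^2(0,1)}$ arbitrarily small by choosing first $\eta$ and then $S$. It follows that
$$\cL^\omega_{AM}(\Psi)-\cL^\omega_{AM}(\Phi)\ge\frac14\int_0^1Q_t\,dt-\int_0^1(\lambda_t+\lambda_t^2)\,dt\ge\frac14\int_0^1Q_t\,dt-\varepsilon .$$

\textit{Step 4: positivity of $c$.} By Lemma~\ref{lem}(ii), it suffices that $m_t$ dominate a fixed multiple of $\mu_0$ on a time interval independent of $\varepsilon$. If $\omega_0>0$ and $\omega$ is nondecreasing, then $m_t\ge M_0$ on $[\eta,1/3]$. Now suppose that $\omega$ decreases somewhere.

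If $\omega_0>0$, then $a_\eta\ge\min(\omega_\eta,R_{1-\eta})$ stays away from zero as $\eta\to0$. So $m_t\ge M_0/2$ on $[\eta,t_0]$ for a fixed small $t_0$. If $\omega_0=0$, then $\kappa=0$ for small $\eta$. We keep such an $\eta$ fixed and use the interval $[\eta/2,\eta]$.
\end{proof}

For constant $\omega$, condition \eqref{eq:ball} reads $q=p_1$, as in \cite{source}. If $V\ge\omega_0+\omega_1$, it holds for every $q$. This happens for every weight that vanishes at an endpoint, including the logit-normal one. It also happens for weights uniformly close to $1$ that oscillate often enough. The next result quantifies the whole range.

\begin{corollary}\label{cor}
For all $p_0,p_1\in\mathcal P_{2,ac}(\R^D)$, with the convention $0/0=0$,
$$\sup_{\Phi\text{ reachable}}\TV(\nabla\Phi\#p_0,p_1)=1-\frac{(\omega_0+\omega_1-V)_+}{2\max(\omega_0,\omega_1)} .$$
This is zero only for constant weights.
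\end{corollary}
\begin{proof}
Let $\theta=\frac12(\omega_0+\omega_1-V)_+$, which is at most $\min(\omega_0,\omega_1)$. Condition \eqref{eq:ball} says that $\|\omega_0q\wedge\omega_1p_1\|_1\ge\theta$. The left side is at most $\max(\omega_0,\omega_1)(1-\TV(q,p_1))$, which gives the upper bound.

If $\theta=0$, equality holds for $q=\delta_0$. Otherwise it holds for $q=\frac{\omega_1}{\omega_0}p_1|_E+(1-\frac\theta{\omega_0})\delta_0$, where $p_1(E)=\theta/\omega_1$. The mixture $q_\varepsilon=(1-\varepsilon)q+\varepsilon p_1$ also satisfies \eqref{eq:ball}. Since $q_\varepsilon\ge\varepsilon p_1$, the Brenier potential from $p_0$ to $q_\varepsilon$ is admissible and meets the assumptions of Theorem~\ref{thm:am}(b). Let $\varepsilon\to0$.
\end{proof}

For increasing weights, this worst case already occurs for an ordinary interpolation.

\begin{theorem}
Let $p_0=p_1=\mathcal N(0,I_D)$, and let $p_t$ be the linear interpolation under the independent plan. Let $\omega$ be nondecreasing with $\omega_0>0$. Then \eqref{eq:am} has a minimizer $\Phi_D$, whose gradient is a.e.\ unique, and
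$$\lim_{D\to\infty}\TV(\nabla\Phi_D\#p_0,p_1)=1-\omega_0/\omega_1 .$$
\end{theorem}
\begin{proof}
We have $p_t=\mathcal N(0,\sigma_t^2I_D)$ with $\sigma_t^2=t^2+(1-t)^2$, and $t\le\sigma_t\le1$. Let $F$ be the distribution function of $\|x\|$ under $p_0$. Given $r_0>0$, write $r_t=(1-t)r_0+tr_1$ and solve for $r_1$:
\begin{equation}\label{eq:rad}
\omega_1F(r_1)=\omega_0F(r_0)+\int_0^1F(r_t/\sigma_t)\,\dot\omega_t\,dt .
\end{equation}
The left side is smaller for $r_1<r_0$ and larger for large $r_1$. The quantity $rF'(r)$ is a concave function of $F(r)$, since its derivative in that variable is $D-r^2$. At any solution, Jensen's inequality therefore gives
$$\omega_1r_1F'(r_1)\ge\omega_0r_0F'(r_0)+\int_0^1\frac{r_t}{\sigma_t}F'\Big(\frac{r_t}{\sigma_t}\Big)\dot\omega_t\,dt>r_1\int_0^1\frac t{\sigma_t}F'\Big(\frac{r_t}{\sigma_t}\Big)\dot\omega_t\,dt .$$
So the solution $r_1=T(r_0)\ge r_0$ is unique. By the implicit function theorem, $T$ is continuous and strictly increasing. Letting $r_0\to0$ in \eqref{eq:rad} and using $t\le\sigma_t$ gives $T(0+)=0$.

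Put $\Phi_D(x)=\int_0^{\|x\|}T$. Let $\nu_t$ be the measure on $\Gamma_{\Phi_D}$ under which $z_t\sim p_t$. By rotation invariance, \eqref{eq:rad} means that $\omega_1\nu_1=\omega_0\nu_0+\int\dot\omega_t\nu_t\,dt$. Together with $T(r)\ge r$, this shows that $\nu_0,\nu_1$ have finite second moments, so $\Phi_D$ is admissible. With $f_t=s_t^\Psi-s_t^{\Phi_D}$, the difference $\cL^\omega_{AM}(\Psi)-\cL^\omega_{AM}(\Phi_D)$ equals
$$\omega_0\int[f_0(z_0)-f_1(z_1)]\,d\nu_0+\int_0^1\dot\omega_t\int[f_t(z_t)-f_1(z_1)]\,d\nu_t\,dt .$$
By \eqref{eq:decay} and Lemma~\ref{lem}(ii), this is at least $\frac{\omega_0}2\err(\Psi,\Phi_D)$. This proves minimality and uniqueness.

Now fix $F(r_0)=v\in(0,1)$ and let $D\to\infty$. By \eqref{eq:rad}, $F(r_1)$ stays away from $0$ and $1$. Since $\|x\|/\sqrt D\to1$ in probability, $r_0/\sqrt D$ and $r_1/\sqrt D$ tend to $1$, and $F(r_t/\sigma_t)\to1$ for each $t\in(0,1)$. Thus $F(r_1)\to1-(1-v)\omega_0/\omega_1$. As $v$ is arbitrary, the centered ball of $p_1$-mass $1-\omega_0/\omega_1$ receives vanishing mass under $\nabla\Phi_D\#p_0$. Corollary~\ref{cor} supplies the matching upper bound.
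\end{proof}

\section{Flow Matching on a finite time grid}

In this section, we replace the time integral by a fixed quadrature rule. This does not affect unweighted AM on optimal fields, because its integrand vanishes \cite{source}. For FM we show that it creates a bias which no higher-order rule removes. In the next theorem, nodes at $0$ and $1$ are allowed. There the field is $\nabla\Psi-\mathrm{id}$ and $\mathrm{id}-\nabla\overline\Psi$, respectively, and the loss is infinite if the field is undefined on a set of positive mass.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. For every $N\ge1$ there are two plans $\pi^+,\pi^-$, with absolutely continuous marginals on $[-1,1]$, such that for every probability measure $w$ on at most $N$ points of $[0,1]$, one of the two plans satisfies
$$\err(\Psi,\Psi^*)+\big[\cL^{\pi,w}_{FM}(\Psi)-\inf\cL^{\pi,w}_{FM}\big]\ge\frac cN\quad\text{for all potentials }\Psi .$$
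\end{theorem}
\begin{proof}
Let $\rho=c_0/\sqrt N$, where the small constant $c_0$ is chosen below. All constants in $O(\cdot)$ are absolute. We work with plans of mass between $4$ and $5$ on $[-2,2]^2$. Normalizing and rescaling them changes only $c$.

\textit{Step 1: the plans.} The line
$$Z(t,r)=(-1+tr,\ 1-(1-t)r)$$
passes through $2t-1$ at time $t$ with velocity $2-r$. Let $M=\lfloor1/(6\rho)\rfloor$. For $1\le j\le3M$, put
$$t_j=\tfrac14+j\rho,\qquad r_j^\pm=2\pm(-1)^j\rho,\qquad P_j^\pm=Z(t_j,r_j^\pm).$$
Both coordinates of $P_j^\pm$ are within $3\rho/4$ of $2t_j-1$, so they increase with $j$. The plan $\pi^\pm$ is the sum of three parts:
\begin{itemize}
\item a \textit{probe}, which is a unit atom at $(-1,1)$;
\item a \textit{stream}, which is the image of Lebesgue measure on $[-1,2]$ under $x\mapsto(x,x-1)$;
\item \textit{pins}, which are atoms of mass $2\rho$ at the points $P_j^\pm$.
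\end{itemize}
Finally, spread each atom uniformly over a square of half-side $\rho^3$. The marginals are then absolutely continuous.

Before the spreading, the probe and the stream together contribute $x+2$ to each marginal distribution function on $(-1,1)$. The jumps of these two functions at the coordinates of a pin are therefore intervals of length $2\rho$, shifted by $\rho$. So the monotone plan, which is the optimal one, has mass $\rho$ at each pin. The spreading moves each quantile by at most $\rho^3$, so this mass stays within $2\rho^3$ of the pin.

\textit{Step 2: misses.} Take any potentials $\Psi^\pm$ with finite losses for $\pi^\pm$. Put $r^\pm(t)=2-u_t^{\Psi^\pm}(2t-1)$, so that $Z(t,r^\pm(t))\in\Gamma_{\Psi^\pm}$. Call a pin \textit{missed} if $|r^\pm(t_j)-r_j^\pm|\ge\rho/2$.

The left side is $|e_{t_j}^{\Psi^\pm}(P_j^\pm)|$. The function $e_{t_j}^{\Psi^\pm}$ vanishes on $\Gamma_{\Psi^\pm}$ and is $6$-Lipschitz by Lemma~\ref{lem}(i). Hence a missed pin is at distance at least $\rho/12$ from the graph, and it contributes at least $\rho(\rho/13)^2$ to the error.

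Consider the $M$ disjoint \textit{blocks} $[t_{j-1},t_{j+1}]$ with $j=2,5,8,\dots$ At least half of them contain at most $2N/M\le14\rho N$ nodes of $w$. Call these blocks \textit{light}. We will show that in a light block with no miss for either sign, the sum of the two losses can be lowered by $\rho^3$.

\textit{Step 3: a common competitor.} In such a block, Lemma~\ref{lem}(iii) shows that $r^\pm=2+O(\rho)$ and that $\ell^\pm=\log r^\pm$ are Lipschitz, with
\begin{equation}\label{eq:slope}
-1/t\le\dot\ell\le1/(1-t).
\end{equation}
The difference $\psi=\ell^+-\ell^-$ alternates in sign at $t_{j-1},t_j,t_{j+1}$, and $|\psi(t_j)|\ge\rho/3$. So $\psi$ has zeros $a<t_j<b$ in the block, and $\int_a^b|\dot\psi|\ge2\rho/3$.

Let $\mathcal T$ consist of $a$, $b$ and the $n\le14\rho N$ nodes between them. On $[a,b]$ define
$$\phi(t)=\frac12\min_{\tau\in\mathcal T}\Big|\int_\tau^t|\dot\psi|\Big|,\qquad \tilde\ell=\frac{\ell^++\ell^-}2+\phi .$$
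Since $|\dot\phi|\le|\dot\psi|/2$, the function $\tilde\ell$ satisfies \eqref{eq:slope}. This means that both coordinates of the arc $t\mapsto Z(t,e^{\tilde\ell(t)})$ are nondecreasing. Its endpoints lie on both graphs. Inserting it into either graph, in place of the old arc, gives a maximal monotone subset of $\R^2$, and hence the graph of a new potential.

On a gap of $\mathcal T$ where $\psi$ has variation $v$, the bound $|\dot\psi|\le8$ gives $\int\phi\ge\frac18\int\phi|\dot\psi|=v^2/64$. By the Cauchy--Schwarz inequality over the $n+1$ gaps,
\begin{equation}\label{eq:gain}
\int_a^b\phi\,dt\ge\frac{\rho^2}{144(n+1)} .
\end{equation}

\textit{Step 4: the change of the loss.} At any time $t$, the field changes only on the interval $I_t$ between the two end lines of the arc. This interval lies within $O(\rho)$ of $2t_j-1$, and both the old and the new field are $O(\rho)$ on it. We treat the three parts of the plan in turn, writing $r=e^\ell$ for any of the three arcs.

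Only $O(1)$ pins meet $I_t$. They have mass $2\rho$ and velocities $O(\rho)$, so their loss changes by $O(\rho^3)$.

The unspread probe lies in $I_t$ exactly for $t\in[a,b]$, and there it contributes $\int_{[a,b]}r^2\,dw$. Spreading it alters the change of loss by $O(\rho^3)$. Indeed, only times $t=t_j+O(\rho)$ are involved, and at these times the residuals are $O(1)$ and $O(1)$-Lipschitz.

The stream has density $1$ and velocity $-1$ on $I_t$. The line $Z(\tau,r(\tau))$ is at $2t-1+(\tau-t)r(\tau)$ at time $t$. A change of variables and integration by parts give
$$\int_{I_t}(u_t+1)^2dx=\int_a^b(3-r)^2\big(r+(\tau-t)\dot r\big)\,d\tau=\int_a^b\big(\tfrac23r^3-3r^2\big)\,d\tau+C_t .$$
Here $C_t$ depends only on $t,a,b,r(a),r(b)$, so it is the same for the three arcs.

Up to $O(\rho^3)$, the loss for $\pi^\pm$ thus changes by $\mathcal J(\tilde\ell)-\mathcal J(\ell^\pm)$, where
$$\mathcal J(\ell)=\int_{[a,b]}e^{2\ell}\,dw+\int_a^bB(\ell)\,dt,\qquad B(\ell)=\tfrac23e^{3\ell}-3e^{2\ell}.$$
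At the nodes $\phi=0$, so $2e^{2\tilde\ell}\le e^{2\ell^+}+e^{2\ell^-}$ there. All three functions equal $\log2+O(\rho)$ on $[a,b]$, and $B'(\log2)=-8$. Taylor's formula and \eqref{eq:gain} show that the two changes add up to at most
$$-16\int_a^b\phi\,dt+O(\rho^3)\le-\frac{\rho^2}{9(n+1)}+O(\rho^3).$$
Since $\rho(n+1)\le14c_0^2+c_0$, this is at most $-\rho^3$ for small $c_0$.

\textit{Step 5: summation.} Replacements in different blocks change the fields on disjoint parts of space-time, so their effects add. Each light block therefore contributes at least $\rho^3/169$ to the sum of the two errors and the two excess losses. This sum is at least $M\rho^3/338$, which is of order $1/N$. The potentials $\Psi^+$ and $\Psi^-$ were arbitrary, so half of this bound holds for all potentials under one of the plans.
\end{proof}

On the line, $W_2(\nabla\Psi\#p_0,p_1)=\|\nabla\Psi-\nabla\Psi^*\|_{L^2(p_0)}$. So in Theorem~\ref{thm:low}, both the learned map and the generated distribution are off by at least $\sqrt{c/N}$. The next theorem shows that the rate for $\err$ is sharp, since the midpoint rule has $\delta=1/(2N)$.

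\begin{theorem}\label{thm:up}
Let $p_0,p_1\in\mathcal P_{2,ac}(\R^D)$ have second moments at most $1$, and let $\pi$ be any plan between them. Let $w$ be a probability measure on $(0,1)$, and let $\delta>0$ satisfy $|w((0,t])-t|\le\delta$ for all $t$. Then, with an absolute constant $C$, every potential satisfies
$$\err(\Psi,\Psi^*)\le2\big[\cL^{\pi,w}_{FM}(\Psi)-\cL^{\pi,w}_{FM}(\Psi^*)\big]+C\delta .$$
\end{theorem}
\begin{proof}
Let $z\sim\pi$, and let $z^*$ follow the optimal plan. Put
$$g(t)=\E\|e_t^\Psi(z)\|^2,\qquad g_*(t)=\E\|e_t^\Psi(z^*)\|^2,\qquad A=\int g_*\,dw,$$
$$\mathcal E=\E\|z_1-z_0\|^2-\E\|z_1^*-z_0^*\|^2\in[0,4],\qquad h=g-g_*-\mathcal E.$$
Then $\cL^{\pi,w}_{FM}(\Psi)=A+\mathcal E+\int h\,dw$. By Lemma~\ref{lem}(ii), $A\ge\err(\Psi,\Psi^*)$. Also $A=0$ for $\Psi=\Psi^*$. It is therefore enough to prove, for every $\Psi$, that
\begin{equation}\label{eq:goal}
\Big|\int h\,dw\Big|\le\frac A2+O(\delta).
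\end{equation}

By Lemma~\ref{lem}(iv), $h=-2\dot H$, where $H(t)=\E s_t^\Psi(z_t)-\E s_t^\Psi(z_t^*)$. For $t\le1/2$, couple the lines so that $z_0=z_0^*$. Then $z_t-z_t^*=t(z_1-z_1^*)$ and $\E\|z_1-z_1^*\|^2\le4$. For $t\ge1/2$, couple them so that $z_1=z_1^*$. In both cases, Lemma~\ref{lem}(i) gives
$$|\sqrt g-\sqrt{g_*}|\le4,\qquad |H(t)|\le\min(t,1-t)\big(2\sqrt{g_*(t)}+6\big).$$
In particular, $|h|\le g_*/8+148$. If $A=\infty$, the loss is infinite and there is nothing to prove.

Let $a=K\delta$, where the absolute constant $K\ge2$ is chosen below. If $a\ge1/2$, the bound on $|h|$ already gives \eqref{eq:goal}. Otherwise put $G=g_*(a)+g_*(1-a)$. Each of the intervals $(0,a]$ and $(1-a,1)$ has $w$-mass between $a/2$ and $2a$. By Lemma~\ref{lem}(iii), $g_*$ is at least $g_*(a)/4$ on the first and at least $g_*(1-a)/4$ on the second. Hence $aG\le8A$. We now bound three terms.

First, the two end intervals contribute at most $A/8+O(a)$ to $\int|h|\,dw$.

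Second, the bound on $H$ gives
$$\Big|\int_a^{1-a}h\,dt\Big|\le a(8\sqrt G+24)\le\frac{aG}{64}+O(a)\le\frac A8+O(a).$$

Third, on $[a,1/2]$ the function $g$ is $(1-t)^{-2}$ times a nonnegative nonincreasing function, so its variation there is at most $7g(a)$. The analogous bounds hold on $[1/2,1-a]$ and for $g_*$. Thus the variation and the endpoint values of $h$ on $[a,1-a]$ are $O(G+1)$. Integration by parts gives, for an absolute $C_1$,
$$\Big|\int_{(a,1-a]}h\,(dw-dt)\Big|\le C_1\delta(G+1)\le\frac{8C_1}KA+C_1\delta .$$
Choosing $K=\max(2,32C_1)$ and adding the three bounds proves \eqref{eq:goal}.
\end{proof}

\noindent\textit{Optimal vector fields make Action Matching independent of the sequence only for a constant time weight, and the variation of the weight together with its endpoint values determines exactly how much control the sequence gains. On $N$ fixed times the two methods separate: unweighted Action Matching stays exact, while the best dimension-free guarantee for Flow Matching is $\err\asymp1/N$. The lower bound uses specially designed plans on the line, and we do not determine the best rate for the independent plan.}

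\begin{thebibliography}{10}
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{esser} P.~Esser et al. Scaling rectified flow transformers for high-resolution image synthesis. In \textit{ICML}, 2024.
\bibitem{gnt} T.~O. Gallou\"et, A.~Natale, and G.~Todeschi. Metric extrapolation in the Wasserstein space. \textit{Calculus of Variations and Partial Differential Equations}, 2025.
\bibitem{gangbo} W.~Gangbo. An elementary proof of the polar factorization of vector-valued functions. \textit{Archive for Rational Mechanics and Analysis}, 128:381--399, 1994.
\bibitem{source} N.~Kornilov and A.~Korotin. On the equivalence of optimal transport problem and action matching with optimal vector fields. arXiv:2510.27385, 2025.
\bibitem{ofm} N.~Kornilov, P.~Mokrov, A.~Gasnikov, and A.~Korotin. Optimal flow matching: Learning straight trajectories in just one step. In \textit{NeurIPS}, 2024.
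\bibitem{kunkel} L.~Kunkel, A.~Gonz\'alez-Sanz, and S.~Langer. When do explicit penalties improve flow matching? arXiv:2610.15689, 2026.
\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In \textit{ICLR}, 2023.
\bibitem{am} K.~Neklyudov, R.~Brekelmans, D.~Severo, and A.~Makhzani. Action matching: Learning stochastic dynamics from samples. In \textit{ICML}, 2023.
\bibitem{villani} C.~Villani. \textit{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\end{thebibliography}

\end{document}
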